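# A Short Proof of Layer-wise Feature Weighting under a Projection Head

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive models are usually trained with a projection head that is removed afterwards. Xue, Gan, Ni, Joshi and Mirzasoleiman (2024) explained the benefit with an exact formula for two-layer linear networks: each learned feature has weight $\gamma_i$ before the head and $\gamma_i^2$ after it. Their proof imports a spectral description of the minimizers of the loss and then matches the singular value decompositions of the layers. We give a self-contained proof that needs neither step. Once the output is rotated to make the weight matrix triangular, the excess loss is a sum of squares, and the minimizers can be read off. No singular value decomposition, spectral theorem, low-rank approximation theorem or classification of critical points is used. The proof covers all dimensions, both training regimes, and repeated or vanishing feature scores. We also identify the one kind of tie for which the original formula is ambiguous and can fail.

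## 1 Introduction

A projection head is a small network placed after an encoder during contrastive learning (CL). The loss is computed on the output of the head, yet the input of the head usually transfers better to downstream tasks (Chen et al., 2020).

The main theorem of Xue et al. (2024, Theorem 3.5) accounts for this in a linear model. A network of width $p$ keeps the $p$ features with the highest scores $\beta_i$, and each layer scales a kept feature by the same factor $\gamma_i$. The encoder therefore weights features more evenly than the full network does.

The main difficulty is to determine *all* global minimizers of a non-convex loss. The original proof takes them from Lemma B.2 of Xue et al. (2023). The standard alternative is to whiten the data, rewrite the loss as a low-rank approximation error, and apply the Eckart–Young theorem together with its equality case.

In this work, we replace that step by expanding one square. For the end-to-end matrix $W$,

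$$
\mathcal L(W)+\|B\|_F^2=\|WMW^\top-B\|_F^2+2\sum_{k,i}(\beta_k-\beta_i)\,m_iW_{ki}^2. \tag{1}
$$

Here $M=\operatorname{diag}(m_i)$ is the covariance of the augmented data, and $B$ is the diagonal matrix of the $p$ highest scores in decreasing order. Negative terms can only come from entries below the diagonal of $W$. A rotation of the output removes those entries and leaves the loss unchanged. The right side is then a sum of squares, so every term vanishes at a minimizer. The second term determines which features are kept, and the first determines their weights.

## 2 Additional Related Work

**Projection head.** The head has also been studied through expansion and shrinkage of representations (Gui et al., 2023), induced metrics (Chaudhry, 2026) and rank dynamics (Manna et al., 2026). We know of no later proof of the feature weighting theorem itself.

**Minimizers of the spectral loss.** HaoChen et al. (2021) introduced this loss and reduced it to the theorem of Eckart and Young (1936). The usual proofs of that theorem rest on one of the following:

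- Weyl's inequalities (Shiozaki, 2026);
- von Neumann's trace inequality (Chapman et al., 2023; Bandeira et al., 2026);
- an analysis of critical points (Xu et al., 2025; see also Baldi and Hornik, 1989);
- projection onto a subspace, followed by the maximum principle of Fan (1949).

The last is the closest to our argument. It solves two optimization problems in succession, first over matrices with a given range and then over the range, and each has its own equality case. Identity (1) gives the bound and the equality case together, directly in the entries of $W$.

The set of minimizers is thus known, and so is the device of a triangular basis. It is used to remove rotational freedom in factor analysis (Anderson and Rubin, 1956), and orthonormal bases adapted to nested subspaces appear in Wielandt (1955). Our contribution is to combine this device with (1), which we have not seen done elsewhere.

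**Balanced layers.** The conservation of balance under gradient flow, and the resulting identity $W^\top W=(W_1^\top W_1)^2$, are due to Arora et al. (2018). The norm identity (4) below is from Xue et al. (2024), with the sign of its cross term corrected. Our last step is a textbook argument for the uniqueness of a positive semidefinite square root. Each of these takes a few lines, and we prove them all.

## 3 Feature Weighting in Self-supervised CL

We use the setting of Xue et al. (2024).

**Definition 3.1 (Pretraining data).** The coordinates of $x\sim\mathcal D$ in $\mathbb R^d$ are independent, and $x_i$ is uniform on $\{-\phi_i,\phi_i\}$, where $\phi_i\ge0$.

**Definition 3.2 (Augmentation).** To draw $x^+\sim\mathcal A(x)$, replace the sign of each $x_i$, independently with probability $\alpha_i$, by a fresh uniform sign. Then add independent noise with mean $0$ and covariance $\sigma^2I$.

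**Model.** The encoder is $f_1(x)=W_1x$ and the full network is $f_2(x)=Wx$. Here $W=W_2W_1$, with $W_1\in\mathbb R^{p\times d}$ and $W_2\in\mathbb R^{p\times p}$. The layers are *balanced* if $W_1W_1^\top=W_2^\top W_2$.

**Loss.** Let $x_1^+,x_2^+$ be conditionally independent augmentations of one input, and let $x^-$ be an augmentation of an independent input. The spectral contrastive loss is

$$
\mathcal L(W)=-2\,\mathbb E\big[f_2(x_1^+)^\top f_2(x_2^+)\big]+\mathbb E\big[(f_2(x_1^+)^\top f_2(x^-))^2\big].
$$

**Pretraining.** As in the original theorem, a *pretrained model* is either of the following:

- **(a)** a global minimizer of $\mathcal L$ with the least value of $N=\|W_1^\top W_1\|_F^2+\|W_2^\top W_2\|_F^2$;
- **(b)** a global minimizer of $\mathcal L$ that is the limit of the gradient flow $\dot W_l=-\partial\mathcal L/\partial W_l$ from balanced layers.

**Notation.** Put $q=\min\{d,p\}$ and

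$$
m_i=\phi_i^2+\sigma^2,\qquad \beta_i=\frac{(1-\alpha_i)^2\phi_i^2}{m_i},\qquad \gamma_i=\sqrt{\frac{(1-\alpha_i)\phi_i}{m_i}}.
$$

These definitions presuppose $m_i>0$, and they give $\gamma_i^4=\beta_i/m_i$. Number the features so that $\beta_1\ge\dots\ge\beta_d$, listing those of equal score in non-increasing order of $m_i$. Set $\beta_k=0$ for $k>d$, and let

$$
M=\operatorname{diag}(m_1,\dots,m_d),\qquad B=\operatorname{diag}(\beta_1,\dots,\beta_p).
$$

### 3.1 Structure of the pretrained weights

Call $W$ *triangular* if $W_{ki}=0$ whenever $k>i$. By Gram–Schmidt, any $W$, of any shape and rank, has a triangular rotation $QW$ with $Q$ orthogonal. Replacing $W_2$ by $QW_2$ preserves $W^\top W$ and $W_2^\top W_2$. Hence it preserves the loss, the norm $N$, balance, and all inner products of representations. It is therefore enough to describe triangular minimizers.

**Lemma 3.3 (Triangular minimizers).** *The minimum of $\mathcal L$ is $-\|B\|_F^2$. A triangular $W$ attains it if and only if*

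$$
WMW^\top=B\qquad\text{and}\qquad W_{ki}=0\ \text{ whenever }\ \beta_k\ne\beta_i. \tag{2}
$$

The training procedure enters only through the next statement. Both are proved in Appendix A.1.

**Lemma 3.4 (Balance).** *Every pretrained model has balanced layers.*

### 3.2 Feature weights at each layer

Call feature $i$ *contested* if $p<d$ and $\beta_i=\beta_p=\beta_{p+1}>0$. No feature is contested when $p\ge d$, when $\beta_p>\beta_{p+1}$, or when $\beta_p=0$. The main theorem is proved in Appendix A.2.

**Theorem 3.5 (Feature weights; Xue et al., 2024).** *Let $(j_1,\dots,j_d)$ be any permutation with $\beta_{j_1}\ge\dots\ge\beta_{j_d}$. For every pretrained model, every uncontested feature $i$, and $l=1,2$,*

$$
\|f_l(e_i)\|=\begin{cases}\gamma_i^{\,l}&\text{if } i\in\{j_1,\dots,j_q\},\\[2pt] 0&\text{otherwise.}\end{cases} \tag{3}
$$

*Moreover, $f_l(e_i)$ is orthogonal to $f_l(e_j)$ for all $j\ne i$.*

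**Is anything lost by excluding contested features?** The original statement does not mention ties, but it needs this exclusion. A contested feature has $\gamma_i>0$ and can be placed on either side of the cutoff, so (3) would give it two different weights. For every other feature, the right side of (3) does not depend on the permutation. Theorem 3.5 thus proves the formula wherever the formula is well defined.

Choosing the permutation after training does not help. Take $d=2$, $p=1$, $\phi_1=\phi_2=1$ and $\alpha_1=\alpha_2=\sigma=0$. Then $\mathcal L(W)=\|W\|^4-2\|W\|^2$. The layers $W_1=(1,1)/\sqrt2$ and $W_2=1$ form a balanced global minimizer. They are a fixed point of gradient flow, and they have least norm by (4) below. Both features get weight $1/\sqrt2$, whereas (3) asks for weights $1$ and $0$.

### 3.3 When is the encoder the better representation?

The downstream comparison of Xue et al. (2024, Theorem 3.6) follows directly; see Appendix A.3. Let the downstream coordinates be independent and uniform on $\{\pm\hat\phi_i\}$, and let the label be $\operatorname{sign}(x_{j^*})$, with $\hat\phi_{j^*}>0$. At layer $l$, let $\rho_l$ be the largest norm of a representation and $\mu_l$ the best margin of an affine classifier. The sample complexity indicator is $r_l=(\rho_l/\mu_l)^2$.

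**Corollary 3.6.** *Suppose that no feature is contested, $j^*\le q$ and $\gamma_{j^*}>0$. Then $r_1-r_2=\Delta/\hat\phi_{j^*}^2$, where*

$$
\Delta=\sum_{i\le q,\ i\ne j^*}\hat\phi_i^2\left(\frac{\gamma_i^2}{\gamma_{j^*}^2}-\frac{\gamma_i^4}{\gamma_{j^*}^4}\right).
$$

*In particular, the encoder has the smaller indicator exactly when $\Delta<0$.*

## 4 Conclusion

We proved the feature weighting theorem by rotating the output of the network and expanding a square. This determines the weights after the head, and balance makes the weights before the head their square roots. Convergence of gradient flow to a global minimizer remains a hypothesis, as in the original theorem. The separate results of Xue et al. (2024) on non-linear networks are not treated here.

## Appendix A: Proofs

### A.1 Structure of the pretrained weights

**Proof of Lemma 3.3.** An augmentation has second moment $M$. Its $i$-th coordinate has conditional mean $(1-\alpha_i)x_i$, so $\mathbb E[x_1^+x_2^{+\top}]=\operatorname{diag}(\beta_im_i)$. Therefore

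$$
\mathcal L(W)=\|WMW^\top\|_F^2-2\sum_{k,i}\beta_im_iW_{ki}^2.
$$

Expanding a square gives

$$
\|WMW^\top-B\|_F^2=\|WMW^\top\|_F^2-2\sum_{k,i}\beta_km_iW_{ki}^2+\|B\|_F^2,
$$

and subtracting yields (1).

If $W$ is triangular, only terms with $k\le i$ remain in the sum in (1), and these have $\beta_k\ge\beta_i$. So $\mathcal L(W)\ge-\|B\|_F^2$, with equality exactly when (2) holds. By rotation, the lower bound holds for every $W$.

To attain it, let $W_1^\circ$ and $W_2^\circ$ each have $\gamma_1,\dots,\gamma_q$ as their first diagonal entries and zeros elsewhere. Their product $W^\circ=W_2^\circ W_1^\circ$ satisfies (2), because $m_k\gamma_k^4=\beta_k$. ∎

**Proof of Lemma 3.4.** (a) Expanding a square gives

$$
N=\|W_1W_1^\top-W_2^\top W_2\|_F^2+2\|W\|_F^2. \tag{4}
$$

The minimizer $(W_1^\circ,W_2^\circ)$ is balanced. Hence the first term of (4) vanishes at any minimizer of least norm, provided that every minimizer has $\|W\|_F\ge\|W^\circ\|_F$.

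To check this, take $W$ triangular. By (2), a nonzero $W_{ki}$ has $k\le i$ and $\beta_k=\beta_i$, so $m_i\le m_k$ by our numbering. For $k\le q$, the diagonal of (2) then gives

$$
\gamma_k^4=\frac{\beta_k}{m_k}=\sum_i\frac{m_i}{m_k}W_{ki}^2\le\sum_iW_{ki}^2.
$$

Summing over $k\le q$ gives $\|W^\circ\|_F^2\le\|W\|_F^2$.

(b) With $G=\nabla\mathcal L(W)$, the flow is $\dot W_1=-W_2^\top G$ and $\dot W_2=-GW_1^\top$. Thus $\dot W_1W_1^\top=W_2^\top\dot W_2$. Adding the transpose shows that $W_1W_1^\top-W_2^\top W_2$ is constant. It is zero initially, and so it is zero in the limit. ∎

### A.2 Feature weights

**Proof of Theorem 3.5.** Rotate the output so that $W$ is triangular; then (2) holds. Fix an uncontested $i$. The right side of (3) does not depend on the permutation, so we use our own numbering. Put $c=\gamma_i^2$ if $i\le q$, and $c=0$ otherwise.

*After the head.* We show that $W^\top We_i=c^2e_i$.

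Suppose $c=0$. If some $W_{ki}$ were nonzero, (2) would give $\beta_i=\beta_k\ge m_iW_{ki}^2>0$. Then $c=0$ would force $k\le p<i$, making $i$ contested. So $We_i=0$.

Suppose $c>0$. Since $i$ is uncontested, the set $J=\{j:\beta_j=\beta_i\}$ lies in $\{1,\dots,q\}$. Let $V$ and $M_J$ be the $J\times J$ submatrices of $W$ and $M$. By (2), the rows and columns of $W$ indexed by $J$ vanish outside $V$, and $V(M_JV^\top)=\beta_iI$. A right inverse of a square matrix is also a left inverse, so $M_JV^\top V=\beta_iI$. Hence $W^\top We_i=(\beta_i/m_i)e_i=c^2e_i$.

*Before the head.* Let $H=W_1^\top W_1$. By balance,

$$
H^2=W_1^\top(W_2^\top W_2)W_1=W^\top W,\qquad\text{so}\qquad (H+cI)(H-cI)e_i=0.
$$

If $c>0$, then $H+cI$ is positive definite, so $He_i=ce_i$. If $c=0$, the same holds because $\|He_i\|^2=e_i^\top H^2e_i=0$.

The two steps give $f_l(e_j)^\top f_l(e_i)=c^{\,l}\delta_{ij}$ for all $j$ and $l=1,2$. This is (3) together with the orthogonality claim. ∎

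### A.3 The downstream comparison

**Proof of Corollary 3.6.** By Theorem 3.5, every downstream representation at layer $l$ has squared norm $\rho_l^2=\sum_{i\le q}\hat\phi_i^2\gamma_i^{2l}$. The unit vector along $f_l(e_{j^*})$ achieves margin $\hat\phi_{j^*}\gamma_{j^*}^{\,l}$. No classifier does better, since flipping $x_{j^*}$ changes the label and moves the representation by exactly twice this amount. Therefore

$$
r_l=\frac1{\hat\phi_{j^*}^2}\sum_{i\le q}\hat\phi_i^2\left(\frac{\gamma_i}{\gamma_{j^*}}\right)^{2l},
$$

and subtracting $r_2$ from $r_1$ gives the result. ∎
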